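\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\DeclareMathOperator{\Ent}{\mathbf{Ent}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\Cp}{Cap}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\title{Optimal two-sided bounds for the constant in a weighted log-Sobolev inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an absolutely continuous probability measure on $\R^d$ and an arbitrary weight, we show that the best constant in the weighted log-Sobolev inequality lies between $\Bc$ and $4\Bc$, where $\Bc$ is a measure--capacity ratio. Both factors are optimal. On the line, this gives an explicit criterion of Bobkov--G\"otze type with gap $4$ instead of $16$, and no criterion of that type has a smaller gap. The criterion contains the weighted inequality of Kulik and Tymoshkevych, with the best leading constant. For centered log-concave measures and a class of radial weights, we also deduce an explicit dimension-free criterion from a recent theorem on subgaussian measures.

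\medskip\noindent
\textbf{Keywords:} entropy, weighted log-Sobolev inequality, capacity, Hardy inequality, trimmed regions.
\end{abstract}

\section{Introduction}

Let $\mu$ be a probability measure on $\R^d$, and for $g\ge0$ write
\[
\Ent_\mu g=\int g\log g\,d\mu-\Bigl(\int g\,d\mu\Bigr)\log\int g\,d\mu .
\]
Given a matrix-valued \emph{weight} $W$, we want to find the least constant $C$ in the \emph{weighted log-Sobolev inequality}
\begin{equation}\label{WLSI}
\Ent_\mu f^2\le C\int_{\R^d}\|W\nabla f\|^2\,d\mu .
\end{equation}

Kulik and Tymoshkevych \cite{KT} studied \eqref{WLSI} by means of a martingale bound for the entropy, associated with a family of trimmed regions. Their argument ends with the following result \cite[Theorem~3]{KT}. If $\mu$ has a positive density $p$ on $\R$ and distribution function $F$, and $\hat F=\min(F,1-F)$, then
\begin{equation}\label{KT}
\Ent_\mu f^2\le 8\int_\R\Bigl(\frac{\hat F}{p}\Bigr)^2\Bigl(\log\frac1{2\hat F}+1\Bigr)(f')^2\,d\mu .
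\end{equation}
They left the multidimensional case open. Inequality \eqref{KT} provides one admissible weight. We replace it by a necessary and sufficient condition on the weight, with optimal constants, in every dimension.

Conditions of this kind with nonoptimal constants are well known. On the line, they go back to Bobkov and G\"otze \cite{BG}. Let $x_*$ be a median of $\mu$, and for a function $\Psi$ put
\begin{equation}\label{BPsi}
B_\Psi=\sup_{x\ne x_*}\Psi(\hat F(x))R(x),\qquad R(x)=\Bigl|\int_{x_*}^x\frac{dy}{n(y)}\Bigr|,\qquad n=W^2p .
\end{equation}
The best general estimate known to us is that of Barthe and Roberto \cite{BR}:
\begin{equation}\label{BR}
B_{\Psi_1}\le C\le4B_{\Psi_2},\qquad
\Psi_1(a)=a\log\Bigl(1+\frac1{2a}\Bigr),\quad \Psi_2(a)=a\log\Bigl(1+\frac{e^2}a\Bigr).
\end{equation}
It determines $C$ within a factor of about $16$. Analogues in terms of Maz'ya's capacities \cite{Maz} are available in higher dimensions and for Markov chains \cite{BR,Chen05,SS}, and sufficient conditions for \eqref{WLSI} can be found in \cite{CGW}. For Hardy's inequality \cite{Muck} and for the one-dimensional spectral gap \cite{Chen10}, the corresponding factor is $4$.

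We show that the factor $4$ is also the right one for the entropy. It is achieved by the single function
\begin{equation}\label{Theta}
\Theta(a)=\frac{a}{1-2a}\log\frac1{2a},\quad 0<a<\tfrac12,\qquad \Theta(0)=0,\quad\Theta(\tfrac12)=\tfrac12 .
\end{equation}
This is the log-Sobolev constant of two points with masses $a$ and $1/2$ (cf.\ \cite{DSC}). From $1-v\le\log(1/v)\le(1-v)/v$ with $v=2a$ we get $\Psi_1<\Theta<\Psi_2$ on $(0,1/2]$. Hence our estimate
\[
B_\Theta\le C\le4B_\Theta
\]
improves both sides of \eqref{BR}.

As in \cite{BG,BR}, we split a function at its median. Those papers then use the lemma of Rothaus \cite{Rot} and Hardy's inequality. We instead compare the function with an extremal model, in which we use a sharpened form of that lemma and a special case of the bound from \cite{KT}. This is done in Section~\ref{s1}. In Section~\ref{s2}, we transfer the result to an arbitrary measure and energy. Section~\ref{s3} contains the explicit criterion on $\R$, the improvement of \eqref{KT}, and the proof of optimality. For $d\ge2$, the criterion of Section~\ref{s2} involves all sets. In Section~\ref{s4}, we show that for log-concave measures and suitable radial weights it is enough to test linear functionals, at the cost of a universal factor. Only that section relies on the preprint \cite{OAI}.

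\subsection{A bound for the entropy with respect to the Laplace measure}\label{s1}

We use the standard formulas (see \cite{Led})
\begin{equation}\label{var}
\Ent g=\inf_{c>0}\E\Bigl(g\log\frac gc-g+c\Bigr)=\sup\{\E g\psi:\ \E e^\psi\le1\}.
\end{equation}
The integrand in the first formula is nonnegative, and the second formula shows that the entropy is subadditive. We also use Gross's inequality \cite{Gr} for the uniform measure on two points:
\begin{equation}\label{two}
\Ent f^2\le\tfrac12(f(1)-f(-1))^2 .
\end{equation}

For functions lying on one side of a level $m$, Rothaus's lemma can be sharpened by an additional term on the left.

\begin{lem}\label{l1}
Let $\xi\ge0$ be a bounded random variable, $\|\xi\|=(\E\xi^2)^{1/2}$, and $m\ge0$. Then
\[
\Ent\xi^2+2(\|\xi\|-m)^2\le
\begin{cases}
\Ent(\xi-m)^2+2\E(\xi-m)^2,&\text{if }\xi\ge m,\\
2\E(\xi-m)^2,&\text{if }\xi\le m .
\end{cases}
\]
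\end{lem}

\begin{proof}
We have $2\E(\xi-m)^2-2(\|\xi\|-m)^2=4m(\|\xi\|-\E\xi)$. The second case is therefore Jensen's inequality for the function $y\log y+4m\sqrt y$, which is concave on $[0,m^2]$.

In the first case, for $0<t\le m$ put $\xi_t=\xi-m+t$, $P_t=\|\xi_t\|\ge t$, and $z=\xi_t/P_t\ge t/P_t$. We have $\log z\le(z-1/z)/2$ for $z\ge1$, and $\log z\le(z-1)-(z-1)^2/2$ for $z\le1$. Hence
\[
2z\log z\le z^2-1+(1-z)_+^3\le z^2-1+\Bigl(1-\frac t{P_t}\Bigr)(1-z)^2 .
\]
Since $\E z^2=1$, it follows that
\[
\frac d{dt}\Ent\xi_t^2=4P_t\,\E z\log z\le4\Bigl(1-\frac t{P_t}\Bigr)(P_t-\E\xi_t)=\frac d{dt}\bigl[4t(P_t-\E\xi_t)\bigr].
\]
Integration over $(0,m]$ gives the claim.
\end{proof}

Let $\nu(dx)=e^{-x}dx$ on $[0,\infty)$, and let $\lambda(dx)=\frac12e^{-|x|}dx$ be the Laplace measure on $\R$. In the rest of this section, $\E$ and $\Var$ refer to $\nu$. For a bounded Lipschitz function $u$ on $[0,\infty)$,
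\begin{equation}\label{lag}
\Ent_\nu u^2\le4\E[xu'(x)^2].
\end{equation}
This is the Laguerre inequality \cite{KS}. It is also \cite[Proposition~1]{KT} for $\lambda$ trimmed by symmetric intervals.

Integration by parts gives $\E u=u(0)+\E u'$. Applying this identity also to $k^2$, where $k=u-\E u$, we get
\[
\Var u=(\E u')^2+2\E[k(u'-\E u')]\le(\E u')^2+\tfrac12\Var u+2\Var u' .
\]
Consequently,
\begin{equation}\label{hardy}
\Var u\le4\E(u')^2-2(\E u')^2,\qquad \E u^2\le2u(0)^2+4\E(u')^2 .
\end{equation}

Define, by continuity at $x=0$,
\[
\ell(x)=\frac{e^x-1}x,\qquad
\zeta(x)=\frac{e^x}{\ell(x)}=\frac x{1-e^{-x}},\qquad
\omega(x)=\frac{e^x}{\ell'(x)}=\frac{x^2}{x-1+e^{-x}} .
\]
The function $\ell$ increases from $1$ to $\infty$, and
\begin{equation}\label{ell}
\Theta(e^{-x}/2)=\frac1{2\ell(x)} .
\end{equation}
In particular, $\Theta$ is increasing. For $x\ge0$,
\begin{equation}\label{elem}
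2\le x+1+\frac1{x+1}\le\omega(x)\le x+2,\qquad \zeta(x)\ge\frac{x^2+4x+6}{x+6}.
\end{equation}
Indeed, after clearing denominators, the three bounds on $\omega$ and $\zeta$ become
\[
1+x+\tfrac12x^2\le e^x,\qquad(2-x)e^x\le2+x,\qquad(6-2x)e^x\le6+4x+x^2,
\]
and each follows by comparing Taylor coefficients. The energy of our model is
\[
\Dc(u)=u(0)^2+\int_0^\infty\frac{u'(x)^2}{\ell'(x)}\,dx=u(0)^2+\E[\omega(u')^2].
\]

The entropy of $g^2$ is not monotone in $|g-m|$. For this reason, the next proposition has to treat all functions between the given bounds, and not only the extreme one.

\begin{prop}\label{p1}
Let $m\ge0$, and let $u_+,u_-$ be nonnegative bounded Lipschitz functions on $[0,\infty)$. Let $g\ge0$ be a measurable function on $\R$, nondecreasing on $(0,\infty)$, such that
\[
m\le g(x)\le m+u_+(x),\qquad m-u_-(x)\le g(-x)\le m,\qquad x>0 .
\]
Then $\Ent_\lambda g^2\le2\Dc(u_+)+2\Dc(u_-)$.
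\end{prop}

\begin{proof}
We may assume that $c=\int g^2d\lambda>0$. Up to an endpoint, the set $\{x>0:g(x)^2>c\}$ equals $S=(s,\infty)$ for some $s\in[0,\infty]$. Define $\hat g=g$ on $(-\infty,0)$, $\hat g=m$ on $(0,s]$, and $\hat g=m+u_+$ on $S$. Put $\psi=\log(g^2/c)$. Almost everywhere, $\hat g\ge g$ where $\psi>0$, and $0\le\hat g\le g$ where $\psi\le0$. So \eqref{var}, with the convention $0\cdot\infty=0$, gives
\[
\Ent_\lambda g^2=\int g^2\psi\,d\lambda\le\int\hat g^2\psi\,d\lambda\le\Ent_\lambda\hat g^2 .
\]
Put $v=e^{-s}=2\lambda(S)$ and $u(x)=u_+(s+x)$. If $s=\infty$, all terms below that contain the factor $v$ are to be omitted.

Let $G$ equal $\hat g$ outside $S$ and the constant $m+\E u$ on $S$. We pass from $\hat g^2$ to $G^2$ in two steps. First we replace $\hat g^2$ on $S$ by its average $(m+\E u)^2+\Var u$. This lowers the entropy by exactly $\frac v2\Ent_\nu(m+u)^2$. Then we reduce this constant by $\Var u$. As a function of the constant value $y$ on $S$, the entropy has derivative $\frac v2\log(y/\bar y)$, where $\bar y\ge vy/2$ is the overall mean. The derivative is thus at most $\frac v2(s+\log2)\le\frac v2(s+\frac34)$. Using \eqref{lag}, we obtain
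\begin{equation}\label{a}
2\Ent_\lambda\hat g^2\le v\Bigl(4\E[x(u')^2]+(s+\tfrac34)\Var u\Bigr)+2\Ent_\lambda G^2 .
\end{equation}

Write $G_\pm(x)=G(\pm x)$ for $x>0$, and let $P_\pm$ be the norm of $G_\pm$ in $L_2(\nu)$. We condition on the sign of $x$, and apply \eqref{two} and then Lemma~\ref{l1}:
\begin{align}
2\Ent_\lambda G^2&\le\Ent_\nu G_+^2+\Ent_\nu G_-^2+(P_+-P_-)^2\notag\\
&\le\sum_\pm\bigl(\Ent_\nu G_\pm^2+2(P_\pm-m)^2\bigr)
\le v(s+2)(\E u)^2+2\E u_-^2 .\label{b}
\end{align}
Here we used that $G_+-m=(\E u)1_S$ and $\Ent_\nu1_S=vs$. By \eqref{hardy} and $\omega\ge2$, we have $2\E u_-^2\le4\Dc(u_-)$. This settles the case $s=\infty$.

Let $s<\infty$. By the Cauchy inequality,
\[
u_+(s)^2\le\ell(s)\Bigl(u_+(0)^2+\int_0^s\frac{(u_+')^2}{\ell'}\,dx\Bigr),
\]
and hence $\Dc(u_+)\ge v\bigl(\zeta(s)u(0)^2+\E[\omega(s+x)(u')^2]\bigr)$. In view of \eqref{a} and \eqref{b}, it remains to prove that
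\begin{equation}\label{c}
(s+\tfrac34)\Var u+(s+2)(\E u)^2\le4\zeta(s)u(0)^2+4\E\bigl[(\omega(s+x)-x)(u')^2\bigr].
\end{equation}

Put $a=u(0)$ and $b=\E u'$, so that $\E u=a+b$. By \eqref{elem},
\[
\omega(s+x)-x\ge s+\tfrac34+q(x),\qquad q(x)=\frac14+\frac1{1+s+x}.
\]
The function $1/q$ is concave and $\E x=1$. The Cauchy and Jensen inequalities give $\E[q(u')^2]\ge b^2/\E(1/q)\ge q(1)b^2$. Together with the first inequality in \eqref{hardy}, this reduces \eqref{c} to
\[
(s+2)(a+b)^2\le\alpha a^2+\beta b^2,\qquad\alpha=4\zeta(s),\quad\beta=2s+\frac52+\frac4{s+2}.
\]
By \eqref{elem},
\[
\alpha-(s+2)\ge\frac{3s^2+8s+12}{s+6},\qquad\beta-(s+2)=\frac{2s^2+5s+10}{2(s+2)} .
\]
It suffices that the product of these two positive fractions be at least $(s+2)^2$. We compute
\[
(3s^2+8s+12)(2s^2+5s+10)-2(s+2)^3(s+6)=4s^4+7s^3-2s^2-20s+24 .
\]
Since $s^3\ge3s-2$ and $s^4\ge2s^2-1$ for $s\ge0$, the right-hand side is at least $3s^4+s+9>0$. This proves \eqref{c}.
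\end{proof}

\section{Level sets and associated capacity bounds for the entropy}\label{s2}

We now trim the space by the level sets of the function under consideration. Only one property of the energy is needed for this, so we work in a general setting.

Let $(\Omega,\mu)$ be a probability space. By a piecewise linear function we mean a continuous one with finitely many pieces. Let $\Cc$ be a class of measurable functions on $\Omega$, and let $\Ec:\Cc\to[0,\infty)$ satisfy the following condition.
\begin{itemize}
\item[(E)] For every $f\in\Cc$, there is an atomless measure $e_f$ on $\R$ of total mass $\Ec(f)$ such that, for every piecewise linear $\varphi$,
\[
\varphi(f)\in\Cc,\qquad\Ec(\varphi(f))\le\int(\varphi')^2\,de_f .
\]
\end{itemize}

\begin{ex}[Weighted energy on $\R^d$]\label{e1}
Let $\mu$ be absolutely continuous, let $W$ be any measurable matrix weight, and let $\Ec(f)=\int\|W\nabla f\|^2d\mu$ on the locally Lipschitz functions of finite energy. Take for $e_f$ the image of $\|W\nabla f\|^2\mu$ under $f$. It has no atoms, because $\nabla f=0$ a.e.\ on each set $\{f=t\}$. On the line, the same applies to any $\mu$ and to $\Ec(f)=\int(f')^2n\,dx$ with locally absolutely continuous $f$.
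\end{ex}

\begin{ex}[Reversible Markov chains]
Let $\Ec(f)=\iint(f(x)-f(y))^2J(dx,dy)$ for a $\sigma$-finite measure $J$. By the Cauchy inequality, (E) holds with
\[
\frac{de_f}{dt}=\iint|f(x)-f(y)|\,1_{\{t\text{ lies between }f(x)\text{ and }f(y)\}}\,J(dx,dy).
\]
\end{ex}

Denote by $C\in[0,\infty]$ the least constant such that $\Ent_\mu f^2\le C\Ec(f)$ for all $f\in\Cc\cap L_2(\mu)$. Put
\[
\Cp(A)=\inf\bigl\{\Ec(h):h\in\Cc,\ h\ge1\text{ on }A,\ \mu(h\le0)\ge\tfrac12\bigr\},\qquad
\Bc=\sup_{0<\mu(A)\le1/2}\frac{\Theta(\mu(A))}{\Cp(A)} .
\]
Equivalently, $\Bc$ is the least constant such that
\begin{equation}\label{cap}
\Theta(\mu(h\ge1))\le\Bc\,\Ec(h)\qquad\text{whenever }h\in\Cc,\ \mu(h\le0)\ge\tfrac12 .
\end{equation}

\begin{thm}\label{t1}
Under condition \emph{(E)},
\[
\Bc\le C\le4\Bc .
\]
In particular, this holds for the best constant in \eqref{WLSI}, for every absolutely continuous probability measure $\mu$ on $\R^d$ and every weight $W$.
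\end{thm}

\begin{proof}
Take $h$ as in \eqref{cap} and $a\in(0,1/2)$ with $a\le\mu(h\ge1)$. Put $f=2+(1/a-2)\min(h_+,1)$. In the first formula of \eqref{var}, keep only mass $a$ at the value $f=1/a$ and mass $1/2$ at the value $f=2$. The resulting expression is minimal at $c=2/a$, and so
\[
\Ent_\mu f^2\ge\Bigl(\frac1a-2\Bigr)\log\frac1{2a}=\Bigl(\frac1a-2\Bigr)^2\Theta(a).
\]
Since $\Ec(f)\le(1/a-2)^2\Ec(h)$ and $\Theta$ is continuous, we get $\Bc\le C$.

For the upper bound, assume that \eqref{cap} holds with some $\Bc\in(0,\infty)$. Passing to $\min(|f|,k)$ and using Fatou's lemma, we may assume that $f$ is nonnegative and bounded. Let $m\ge0$ be a median of $f$. Fix $\delta>0$ and an integer $N>\sup f/\delta$. We parametrize the levels by their resistance, following Maz'ya \cite{Maz}. Put $R_0=0$ and, for $1\le j\le N$,
\[
a_j=\mu(f\ge m+j\delta),\qquad
\varepsilon_j=e_f\bigl((m+(j-1)\delta,m+j\delta)\bigr)+\frac\delta N,\qquad
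R_j=\sum_{i\le j}\frac{\delta^2}{\varepsilon_i}.
\]
Let $\varphi_j$ interpolate linearly the values $\varphi_j(m+i\delta)=R_i/R_j$, $0\le i\le j$, and be constant on either side of $[m,m+j\delta]$. By (E), $\Ec(\varphi_j(f))\le1/R_j$. Hence \eqref{cap} gives
\begin{equation}\label{res}
\Theta(a_j)R_j\le\Bc .
\end{equation}

Let $\eta$ interpolate linearly the values $\eta(R_j)=j\delta$, $0\le j\le N$, and be constant after $R_N$. Put $u_+(x)=\eta(2\Bc\ell(x))$. This function is bounded and Lipschitz, and
\[
\Dc(u_+)=\eta(2\Bc)^2+2\Bc\int_{2\Bc}^\infty(\eta')^2dr\le2\Bc\int_0^\infty(\eta')^2dr
=2\Bc\sum_j\varepsilon_j\le2\Bc\bigl(e_f((m,\infty))+\delta\bigr).
\]
For $x>0$, define the nondecreasing function
\[
g(x)=m+\delta\cdot\#\{j:\ e^{-x}\le2a_j\}.
\]
If $g(x)=m+j\delta$ with $j\ge1$, then $a_j\ge e^{-x}/2$. By \eqref{ell} and \eqref{res}, $R_j\le2\Bc\ell(x)$, and so $j\delta\le u_+(x)$. Thus $m\le g\le m+u_+$ on $(0,\infty)$. Since $a_j\le1/2$, we also have $\lambda(x>0:g(x)\ge m+j\delta)=a_j$.

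The same construction for the sets $\{f\le m-j\delta\}$ defines $u_-$ and the values $g(-x)\in[m-u_-(x),m]$, with $\Dc(u_-)\le2\Bc(e_f((-\infty,m))+\delta)$. These values are nonnegative because $f\ge0$.

Let $f_\delta$ be obtained by rounding $f$ toward $m$ on the grid $m+\delta\mathbb Z$. The law of $g$ under $\lambda$ equals the law of $f_\delta$ under $\mu$. By Proposition~\ref{p1},
\[
\Ent_\mu f_\delta^2\le4\Bc(\Ec(f)+2\delta).
\]
It remains to let $\delta\to0$.
\end{proof}

For later use, note that to bound $\Ent_\mu f^2$ for a given bounded $f\ge0$ we applied \eqref{cap} only to functions $h=\varphi(f)$ with $\varphi$ monotone, $0\le\varphi\le1$, and $\varphi(m)=0$.

\section{A corollary: all weighted log-Sobolev inequalities on $\R$}\label{s3}

Let $\mu$ be any probability measure on $\R$, with a median $x_*$. Put $\hat F(x)=\mu([x,\infty))$ for $x>x_*$ and $\hat F(x)=\mu((-\infty,x])$ for $x<x_*$. Let $n:\R\to(0,\infty)$ be measurable, and let $\Ec(f)=\int(f')^2n\,dx$ for locally absolutely continuous $f$. We call $\int_Idx/n$ the \emph{resistance} of a set $I$. Define $R$ and $B_\Psi$ as in \eqref{BPsi}, with $0\cdot\infty=0$, and put
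\[
B_\infty=\max_\pm\ \liminf_{x\to\pm\infty}\Theta(\hat F(x))R(x).
\]

We use the following theorem of Miclo \cite{Mic}: in this setting, the best constant $C$ in $\Ent_\mu f^2\le C\Ec(f)$ does not change if only monotone functions $f$ are admitted. Since $\Ent_\mu f^2\le\Ent_\mu f_+^2+\Ent_\mu f_-^2$, these functions may also be taken nonnegative and, by truncation, bounded.

\begin{thm}\label{t2}
For every such $\mu$ and $n$,
\[
\max(B_\Theta,4B_\infty)\le C\le4B_\Theta .
\]
In particular, $C=4B_\Theta$ whenever $B_\infty=B_\Theta$.
\end{thm}

\begin{proof}
Let $f\ge0$ be bounded and monotone. Then $m=f(x_*)$ is a median of $f$, and each test function $h$ used in the proof of Theorem~\ref{t1} is monotone and vanishes at $x_*$. The set $\{h\ge1\}$ is either empty or a half-line of measure $\hat F(x)$, where $x$ is its endpoint. In the latter case, $1\le R(x)\Ec(h)$ by the Cauchy inequality. So, for finite $B_\Theta$, these functions satisfy \eqref{cap} with the constant $B_\Theta$. Hence $C\le4B_\Theta$.

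Next, fix $x>x_*$; the case $x<x_*$ is symmetric. Let $h$ increase from $h(x_*)=0$ to $h(x)=1$, with derivative proportional to $\min(1/n,k)1_{[x_*,x]}$. Then $1/\Ec(h)\ge\int_{x_*}^x\min(1/n,k)\,dy$. Letting $k\to\infty$, we get $B_\Theta\le\Bc\le C$.

Finally, suppose that $C<\infty$ and that $\Theta(\hat F)R\ge\beta>0$ near $+\infty$; the other end is symmetric. Then $R$ is finite and continuous on $[x_*,\infty)$ and increases to infinity. Put $a(r)=\mu(x>x_*:R(x)\ge r)$. For large $r$, we have $\beta\le r\Theta(a(r))\le C$, and therefore
\[
\log\frac1{a(r)}\sim\log r,\qquad a(r)\ge\frac{\beta-o(1)}{r\log r},\qquad r\to\infty .
\]
Fix $k>2$. Let $f=(\sqrt{\min(R,e^kr)}-\sqrt r)_+$ on $(x_*,\infty)$, and $f=0$ elsewhere. Then $\Ec(f)=k/4$ and
\[
\int f^2d\mu=\int_r^{e^kr}a(t)\Bigl(1-\sqrt{r/t}\Bigr)dt\ge\frac{(\beta-o(1))(k-2)}{\log r}.
\]
Because $\mu(f\ne0)\le a(r)$, formula \eqref{var} gives $\Ent_\mu f^2\ge\log(1/a(r))\int f^2d\mu$. Letting $r\to\infty$ and then $k\to\infty$, we obtain $C\ge4\beta$.
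\end{proof}

We return to the setting of \eqref{KT}. There $2\hat F(x)$ is the mass outside the quantile trimmed region that has $x$ on its boundary. We can now decide which functions of this mass may stand in place of the logarithm.

\begin{cor}\label{c1}
Let $\mu$ have a positive density $p$ on $\R$, and let $\rho:[0,\infty)\to(0,\infty)$ be measurable. The best constant in
\[
\Ent_\mu f^2\le C\int_\R\Bigl(\frac{\hat F}p\Bigr)^2\rho\Bigl(\log\frac1{2\hat F}\Bigr)(f')^2\,d\mu
\]
satisfies
\[
\max\Bigl(\sup_{s>0}b(s),\,4\liminf_{s\to\infty}b(s)\Bigr)\le C\le4\sup_{s>0}b(s),\qquad
b(s)=\frac s{e^s-1}\int_0^s\frac{e^t\,dt}{\rho(t)} .
\]
In particular,
\begin{equation}\label{newKT}
\Ent_\mu f^2\le\int_\R\Bigl(\frac{\hat F}p\Bigr)^2\Bigl(4\log\frac1{2\hat F}+8\Bigr)(f')^2\,d\mu .
\end{equation}
For no such $\mu$ can the coefficient $4$ in \eqref{newKT} be lowered, even if $8$ is increased.
\end{cor}

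\begin{proof}
Put $s=\log(1/(2\hat F(x)))$. A change of variables gives $R(x)=2\int_0^se^t\rho(t)^{-1}dt$. By \eqref{ell}, $\Theta(\hat F(x))R(x)=b(s)$, and Theorem~\ref{t2} applies. For $\rho(t)=t+2$, inequality \eqref{elem} gives $e^t/\rho(t)\le\ell'(t)$, so that $b\le1$. For $\rho(t)=At+A'$ with $A,A'>0$, we have $b(s)\to1/A$, and hence $C\ge4/A$.
\end{proof}

Inequality \eqref{newKT} implies \eqref{KT}. For this particular weight, the leading constant $4$ can also be obtained by monotone transport of the Gaussian inequality. The new feature of Corollary~\ref{c1} is that it gives the same constant from a condition on the integral of $e^t/\rho(t)$ alone, and that this condition is necessary up to the factor $4$.

We finish the section by showing that no other choice of $\Psi$ in \eqref{BPsi} does better.

\begin{prop}\label{p2}
\emph{(i)} Let $\Psi$ be any positive function on $(0,1/2)$, and let $c_1,c_2>0$. If $c_1B_\Psi\le C\le c_2B_\Psi$ for $\mu=\lambda$ and all $n$, then $c_2\ge4c_1$.

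\emph{(ii)} Neither of the factors $1$ and $4$ in Theorem~\ref{t1} can be improved, already for $\mu=\lambda$.
\end{prop}

\begin{proof}
(i) Put $\Psi_0(a)=a(\log(1/a)+2)$. Fix $x>0$ and let $a=\hat F(x)$. For small $\varepsilon$, choose $n$ so that $[x-\varepsilon,x]$ has resistance $1$ and its complement has resistance $\varepsilon$. Let $f\ge0$ be monotone with $\Ec(f)\le1$, and put $k=|f-f(-\infty)|$. Then $k^2\le\varepsilon$ on $(-\infty,x-\varepsilon]$ and $k^2\le1+\varepsilon$ everywhere. So $y=\int k^2d\lambda\le a+o(1)$ as $\varepsilon\to0$, uniformly in $f$. By Lemma~\ref{l1},
\[
\Ent_\lambda f^2\le\Ent_\lambda k^2+2y\le y\log\frac{1+\varepsilon}y+2y\le\Psi_0(a)+o(1).
\]
Thus $C\le\Psi_0(a)+o(1)$, whereas $B_\Psi\ge\Psi(a)$. It follows that $c_1\Psi\le\Psi_0$.

Now choose $n$ so that $R=1/\Psi_0(\hat F)-1/\Psi_0(1/2)$. Then $c_1B_\Psi\le1$. Also $B_\infty=1$, because $\Theta(a)\sim\Psi_0(a)$ as $a\to0$. By Theorem~\ref{t2}, $4\le C\le c_2/c_1$.

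(ii) In the first example above, $C/\Bc\le\Psi_0(a)/\Theta(a)+o(1)$, which is arbitrarily close to $1$ for small $a$ and $\varepsilon$.

For the other factor, let $1/n=2\ell'$ on $(0,\infty)$, and let $(-\infty,0]$ have resistance $2$. Then $B_\infty=1$, so $C\ge4$. A function $h$ as in \eqref{cap} is nonpositive at some point of $(-\infty,0]$. If it also reaches $1$ on this half-line, then $\Ec(h)\ge1/2=\max\Theta$. Otherwise, either $\{h\ge1\}$ is empty or it has a least point $x>0$, and then $\Ec(h)\ge1/(2\ell(x))\ge\Theta(\lambda(h\ge1))$. Hence $\Bc\le1$, and $C=4\Bc=4$.
\end{proof}

\section{An explicit criterion for log-concave measures on $\R^d$}\label{s4}

In this section, the trimmed regions are Euclidean balls, functions are locally Lipschitz, and $c$ denotes universal constants that may change from line to line. We use two results on log-concave probability measures with a density on $\R^d$.
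\begin{itemize}
\item[(A)] If such a measure is centered and all its one-dimensional marginals are subgaussian with parameter $a$, then it satisfies $\Ent f^2\le ca^2\E\|\nabla f\|^2$. This is the main theorem of the preprint \cite{OAI}.
\item[(B)] If two such measures are at total variation distance at most $1/2$, then their Poincar\'e constants agree up to a universal factor \cite{Mil}.
\end{itemize}
The next theorem follows from (A) and (B) by a standard partition of unity. For constant $w$, its upper bound is (A) itself.

\begin{thm}\label{t3}
Let $\mu$ be a centered log-concave probability measure with a density on $\R^d$, and let $\mu(\|x\|\le r_0)\ge1/2$. Let $w>0$ be nondecreasing on $[0,\infty)$ and constant on $[0,r_0]$, with $w(r)/r$ nonincreasing. Put $W(x)=w(\|x\|)$ and
\[
\sigma=\inf\Bigl\{t>0:\ \sup_{\|\theta\|=1}\int\exp\frac{\langle\theta,x\rangle^2}{t^2W(x)^2}\,\mu(dx)\le2\Bigr\}.
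\]
Then the best constant in \eqref{WLSI} satisfies $c^{-1}\sigma^2\le C\le c\sigma^2$.
\end{thm}

\begin{proof}
For a unit vector $\theta$, the function $h=\langle\theta,x\rangle/W$ satisfies $W\|\nabla h\|\le2$, because $0\le rw'(r)\le w(r)$. Herbst's argument \cite{Led} gives $\mu(|h-\E h|\ge t)\le2e^{-t^2/(4C)}$. By Gr\"unbaum's inequality, each of the half-spaces $\{h\ge0\}$ and $\{h\le0\}$ has measure at least $1/e$. Hence $|\E h|\le c\sqrt C$, and so $\sigma^2\le cC$.

Conversely, put $r_k=2^kr_0$, $D_k=\{\|x\|\le r_k\}$, and $\mu_k=\mu(\,\cdot\,|D_k)$. The measure $\mu_k$ is log-concave, and $\mu_k\le2\mu$. After centering, its marginals are therefore subgaussian with parameter $cs_k$, where $s_k=\min(\sigma w(r_k),r_k)$. By (A), its log-Sobolev constant is at most $cs_k^2$.

Choose smooth functions $\chi_k$, $k\ge0$, with $\sum\chi_k^2=1$ and $\|\nabla\chi_k\|\le c/r_k$, such that $\chi_0$ is supported in $D_1$ and $\chi_k$ in $D_{k+1}\setminus D_{k-1}$ for $k\ge1$. For bounded $f$,
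\begin{align*}
\Ent_\mu(\chi_kf)^2&=\mu(D_{k+1})\Ent_{\mu_{k+1}}(\chi_kf)^2+\log\frac1{\mu(D_{k+1})}\int(\chi_kf)^2d\mu\\
&\le cs_{k+1}^2\int\bigl(\chi_k^2\|\nabla f\|^2+f^2\|\nabla\chi_k\|^2\bigr)d\mu+\log2\int(\chi_kf)^2d\mu .
\end{align*}
On the support of $\chi_k$, we have $s_{k+1}\le4\sigma W$ and $s_{k+1}\|\nabla\chi_k\|\le c$. Each point lies in at most two of these supports. Summing over $k$, we get
\begin{equation}\label{def}
\Ent_\mu f^2\le c\sigma^2\int W^2\|\nabla f\|^2d\mu+c\int f^2d\mu .
\end{equation}
The Poincar\'e constant of $\mu_0$ is at most $cs_0^2$. By (B), the same is true for $\mu$. Since $s_0\le\sigma W$, this gives $\Var_\mu f\le c\sigma^2\int W^2\|\nabla f\|^2d\mu$. To finish, apply \eqref{def} to $f-\E f$ and use Rothaus's inequality \cite{Rot}, $\Ent_\mu f^2\le\Ent_\mu(f-\E f)^2+2\Var_\mu f$.
\end{proof}

\begin{ex}[Isotropic log-concave measures]
If $\mu$ has identity covariance, we may take $r_0=\sqrt{2d}$ and $w(r)^2=\max(r,r_0)$. Then $\langle\theta,x\rangle^2/W^2\le|\langle\theta,x\rangle|$. The marginals of $\mu$ have uniformly exponential tails, so $\sigma\le c$, and
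\[
\Ent_\mu f^2\le c\int_{\R^d}(\sqrt d+\|x\|)\|\nabla f\|^2d\mu .
\]
For the Laplace measure, this is \eqref{KT} up to a constant. For compactly supported $\mu$, it recovers the diameter bound of Lee and Vempala \cite{LV}.
\end{ex}

\end{document}
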